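# Cycles and Chaos in Optimal Pricing with Gain-Seeking Reference Price Effects

Claude

*Autonomous unpublished manuscript*

We study a firm that maximizes discounted profit when demand is deterministic and responds more to gains than to losses relative to exponentially smoothed reference prices. We first take demand to be piecewise linear, with any number of substitutable products, price caps, and any number of gain-seeking segments, each with its own memory factor. For almost every value of the discount factor, the base demand parameters and the gain coefficients, we prove that the optimal pricing strategy has finitely many linear pieces and that every optimal price path converges geometrically to one of finitely many cycles. The exceptional parameters form a closed set of Hausdorff codimension one. No bound on the strength of the reference effects is needed. We then show that the conclusion can fail robustly for nonlinear demand. For an explicit single-product, piecewise quadratic demand, every discount factor, and all sufficiently long memories, optimal prices are chaotic on an invariant interval of reference prices.

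*Key words:* dynamic pricing, gain-seeking, reference price effects, cyclic pricing, chaos

## 1. Introduction

Repeat buyers judge a price against a reference price formed from earlier ones. When demand is loss-averse, optimal prices in the standard single-product models settle at a constant (Fibich et al. 2003, Popescu and Wu 2007). Estimated demand, however, is often gain-seeking, and reference effects differ across households (Greenleaf 1995, Kopalle et al. 2012). With gain-seeking demand a constant interior price is not optimal (Kopalle et al. 1996, Popescu and Wu 2007), and Guo et al. (2025) extend this conclusion to several products under logit demand.

These results are often summarized by saying that optimal prices cycle. Yet a path that does not converge need not approach a cycle. Hu et al. (2016) took up this gap. For one product and one segment with piecewise linear demand, they proved that the optimal strategy has finitely many linear pieces and leads to a cycle, provided that consumers remember only the last price and ignore losses. Without those two assumptions, their computations show many discontinuities and long orbits. They related the problem to discontinuous maps, which can be chaotic, and left the general structure and dynamics open.

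This paper asks whether optimal prices really cycle, and gives two answers.

With piecewise linear demand, they almost always do (Theorem 1). Fix any number of substitutable products and gain-seeking segments, with arbitrary memory factors, loss coefficients, cross-price effects and price caps. Outside a closed set of codimension one in the remaining parameters, finitely many linear formulas describe all optimal paths. Each path converges to one of finitely many cycles, and the cycles survive small changes in those parameters.

With nonlinear demand, they need not (Theorem 2). We give a condition on the one-period profit of a single product under which optimal prices are chaotic on an interval of reference prices, for any discount factor, once memory is long enough. The condition is stable under perturbation. It holds for a demand that differs from that of Hu et al. (2016) only by two quadratic terms.

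To our knowledge, optimal paths had not been shown to converge to cycles in gain-seeking markets with heterogeneous exponential memories or with several interacting products. Chen et al. (2017) give finite-horizon algorithms for one product. Baek et al. (2025) characterize optimal cycles when prices and memory are both finite, so that the state space is finite. Chaotic optimal paths are known in growth theory (Boldrin and Montrucchio 1986, Nishimura and Yano 1995).

Our method is related to work on piecewise contractions. Such maps are asymptotically periodic when the attractor avoids the discontinuities (Catsigeras et al. 2016), and this is typical in several settings (Nogueira et al. 2014, Gaivão 2022, Gaivão and Pires 2024, Jain and Liverani 2024). We borrow from that literature the plan of counting itineraries and discarding a small parameter set for each. Its theorems do not apply here, because the optimal strategy is not given explicitly and is not known beforehand to contract or to have finitely many pieces. Typical periodicity is also a theme of ergodic optimization (Contreras 2016, Gao et al. 2025, Hao et al. 2026). There an undiscounted objective is perturbed in a function space, whereas we vary only finitely many parameters of the market.

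Section 2 presents the model. Section 3 encodes optimal paths by their calendars of gains and losses. Section 4 characterizes the optimal strategy, Section 5 treats nonlinear demand, and Section 6 concludes. Proofs are in Appendix A.

## 2. Model

A firm sells products $j=1,\dots,n$ at prices $p_{jt}\in[0,U_j]$, where $U_j>0$, with zero marginal cost. There are consumer segments $i=1,\dots,m$. Segment $i$ buys product $j(i)$, and $I_j$ is the set of segments that buy product $j$. Write $q_{it}=p_{j(i),t}$. The reference price of segment $i$ lies in $[0,U_{j(i)}]$ and evolves as

$$r_{i,t+1}=\alpha_i r_{it}+(1-\alpha_i)q_{it},\qquad \alpha_i\in[0,1). \tag{1}$$

Demand for product $j$ is

$$D_j(r,p)=b_j-a_jp_j+\sum_{l}c_{jl}p_l+\sum_{i\in I_j}\big[\eta_i^+\max\{r_i-p_j,0\}+\eta_i^-\min\{r_i-p_j,0\}\big]. \tag{2}$$

Here $a_j,b_j>0$. Products are substitutes or independent, so $c_{jl}\ge0$, with $c_{jj}=0$. Every segment is gain-seeking, so $\eta_i^+>\eta_i^-\ge0$. The model of Hu et al. (2016) is the case $n=m=1$. As there, demand is not truncated at zero. One may restrict the parameters to keep it nonnegative, but the proofs do not use this.

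With $\Pi(r,p)=\sum_jp_jD_j(r,p)$ and discount factor $\gamma\in(0,1)$, the firm's value function is

$$V(r_0)=\max_{(p_t)}\sum_{t\ge0}\gamma^t\,\Pi(r_t,p_t). \tag{3}$$

We fix $\alpha,\eta^-,c$ and $U$ arbitrarily. The remaining parameters form the vector

$$\theta=(\gamma,a,b,\eta^+)\in\Theta=(0,1)\times(0,\infty)^{2n}\times\prod_i(\eta_i^-,\infty)\subset\mathbb R^d,\qquad d=2n+m+1.$$

By uniform convergence of the series, $V$ is jointly continuous in $(r,\theta)$.

A *path* is a feasible sequence $(r_t,p_t)$ satisfying (1). It is *one-sided* if indexed by $t\ge0$ and *two-sided* if indexed by $t\in\mathbb Z$. It is *optimal* if $V(r_t)=\Pi(r_t,p_t)+\gamma V(r_{t+1})$ for all $t$. One-sided optimal paths are exactly the maximizers in (3). An *optimal cycle* is a periodic two-sided optimal path, with period one allowed.

For $\sigma\in\{+,-\}^m$, let $\Pi^\sigma$ be the profit obtained by replacing the bracket in (2) with $\eta_i^{\sigma_i}(r_i-p_j)$. As in Hu et al. (2016), gain-seeking gives

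$$\Pi=\max_\sigma\Pi^\sigma. \tag{4}$$

Throughout, $0^0=1$. Constants $C>0$ and $\lambda\in(0,1)$ may increase from line to line.

## 3. Calendars of Optimal Paths

We record which segments perceive a gain and which prices are capped. A *letter* is a pair $(\sigma,K)$ with $\sigma\in\{+,-\}^m$ and $K\subseteq\{1,\dots,n\}$, such that $\sigma_i=-$ whenever $j(i)\in K$. Let $\mathcal A$ be the finite set of letters. Given a path and a sequence of letters $s_t=(\sigma_t,K_t)$, put

$$\eta_{it}=\eta_i^{\sigma_{it}},\qquad A_{jt}=a_j+\sum_{i\in I_j}\eta_{it},\qquad \mu_{it}=\sum_{k\ge0}(\gamma\alpha_i)^k\eta_{i,t+k}\,q_{i,t+k},$$

$$g_{jt}=b_j-2A_{jt}p_{jt}+\sum_l(c_{jl}+c_{lj})p_{lt}+\sum_{i\in I_j}\big[\eta_{it}r_{it}+\gamma(1-\alpha_i)\mu_{i,t+1}\big].$$

Thus $\mu_t$ and $g_t$ are the gradients of $\sum_{u\ge t}\gamma^{u-t}\Pi^{\sigma_u}(r_u,p_u)$ with respect to $r_t$ and $p_t$, when later reference prices follow (1).

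The signs are *consistent* with the path if $\sigma_{it}(r_{it}-q_{it})\ge0$ for all $i,t$. We call $s$ a *calendar* of an optimal path if its signs are consistent and

$$p_{jt}=U_j\ \text{ for } j\in K_t,\qquad g_{jt}=0\ \text{ for } j\notin K_t. \tag{5}$$

**Lemma 1.**

*(a) Along an optimal path with any consistent signs, $g_{jt}\ge0$, with equality if $p_{jt}<U_j$. Hence every optimal path has a canonical calendar, in which $\sigma_{it}=+$ exactly when $r_{it}>q_{it}$, and $K_t=\{j:p_{jt}=U_j\}$.*

*(b) Suppose parameters converge to $\theta\in\Theta$, and corresponding optimal paths and calendars converge period by period, with starting times fixed or tending to $-\infty$. Then the limit is an optimal path at $\theta$ together with one of its calendars.*

Let $X_\theta\subseteq\mathcal A^{\mathbb Z}$ be the set of calendars of two-sided optimal paths. By Lemma 1 it is nonempty, compact and shift-invariant, and $\theta\mapsto X_\theta$ has a closed graph.

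On a two-sided path, $r_{it}=\sum_{k\ge1}w_{ik}q_{i,t-k}$, where $w_{ik}=(1-\alpha_i)\alpha_i^{k-1}$. So (5) is a linear system

$$p=\beta+Pp, \tag{6}$$

with $\beta$ and $P$ depending on $(s,\theta)$. If $j\in K_t$, then $\beta_{jt}=U_j$ and row $(j,t)$ of $P$ is zero. Otherwise we call $(j,t)$ *free*. In that case $\beta_{jt}=b_j/(2A_{jt})$, and the row has the following entries for $k\ge1$, with zeros elsewhere:

$$P_{(j,t),(l,t)}=\frac{c_{jl}+c_{lj}}{2A_{jt}},\quad P_{(j,t),(j,t-k)}=\frac{\sum_{i\in I_j}w_{ik}\eta_{it}}{2A_{jt}},\quad P_{(j,t),(j,t+k)}=\frac{\gamma^k\sum_{i\in I_j}w_{ik}\eta_{i,t+k}}{2A_{jt}}.$$

The row sums of $P$ can exceed one. However, $P$ is nonnegative and $\beta$ is bounded away from zero, so an optimal path satisfies $Pp\le(1-\delta)p$ for some $\delta>0$. The optimal path therefore supplies a weighted norm in which its own system contracts. This is why the reference effects need not be small.

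**Lemma 2.** *Each point of $\Theta$ is the center of a closed ball $B\subset\Theta$ with the following property. Let $\hat B\subset\mathbb C^d$ be the concentric open complex ball with four times the radius. Uniformly over $s,\tilde s\in\bigcup_{\theta'\in B}X_{\theta'}$ and $\theta\in\hat B$:*

*(a) The matrix $G=\sum_{k\ge0}P^k$ satisfies $|G_{(j,t),(l,u)}|\le C\lambda^{|t-u|}$. System (6) has a unique bounded solution $p(s,\theta)=G\beta$, which is holomorphic in $\theta$.*

*(b) If $s$ and $\tilde s$ agree on $[t-k,t+k]$, then $|p_t(s,\theta)-p_t(\tilde s,\theta)|\le C\lambda^k$.*

A calendar thus determines prices stably. It remains to understand the choice between calendars.

A *fork* at $\theta$ is a pair $s,s'\in X_\theta$ with $s_t=s'_t$ for all $t<0$ and $s_0\ne s'_0$. Take a fork at some $\theta'\in B$. For $\theta\in\hat B$, let $p=p(s,\theta)$ and $p'=p(s',\theta)$, and compute $r,g$ and $r',g'$ from the formulas above. Define the *indifference function* of the fork by $F(\theta)=\sum_{t\ge0}\gamma^tf_t$, where

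$$f_t=\tfrac12\sum_i(\eta_{it}-\eta'_{it})\big[q_{it}(r'_{it}-q'_{it})+q'_{it}(r_{it}-q_{it})\big]+\tfrac12(g_t+g'_t)\cdot(p_t-p'_t). \tag{7}$$

It measures the profit difference between the two calendars. It accounts for the fact that prices before time $0$ already differ, since the firm anticipates which branch it will take.

**Lemma 3.** *For forks at parameters in $B$, the following hold.*

*(a) The indifference functions are holomorphic and uniformly bounded on $\hat B$. If two forks agree on $[-k,k]$, their indifference functions differ by at most $C\lambda^k$ on $\hat B$.*

*(b) If the fork occurs at $\theta'$, then $F(\theta')=0$.*

*(c) $F$ is not identically zero.*

## 4. Optimal Pricing Strategy

Let $E$ be the set of parameters at which a fork occurs. By Lemma 3, each single fork is confined to the zero set of a nonzero analytic function. This does not yet make $E$ small, because there may be uncountably many forks, with exponentially many patterns of length $k$.

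We handle this by grouping parameters according to the entropy of $X_\theta$. Where the entropy is small, there are few patterns to exclude. Where it is large, each parameter realizes so many patterns that the excluded sets overlap heavily.

**Proposition 1.** *The set $E$ is closed in $\Theta$ and has Hausdorff dimension at most $d-1$.*

Our main result follows.

**Theorem 1.** *In model (1)–(3), fix any memory factors, loss coefficients, nonnegative cross-price effects and price caps. The set $E$ is closed in $\Theta$ and has Hausdorff dimension exactly $d-1$. In particular, it is nowhere dense and Lebesgue null. For every $\theta\notin E$:*

*(i) There are finitely many price plans $p^s(r)=(p^s_t(r))_{t\ge0}$, each affine and nondecreasing in the initial reference prices $r$, and quadratic functions $V_s$, such that*

$$V(r)=\max\{V_s(r): p^s(r)\text{ is feasible}\}.$$

*The optimal price paths from $r$ are exactly the plans that attain this maximum.*

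*(ii) There are finitely many optimal cycles. There are $\tau$, $C$ and $\lambda<1$ such that every one-sided optimal path has, from period $\tau$ on, the calendar of some optimal cycle $(\bar r_t,\bar p_t)$, and*

$$|r_t-\bar r_t|+|p_t-\bar p_t|\le C\lambda^t\qquad\text{for all }t\ge0.$$

*(iii) In a neighborhood of $\theta$, the calendars of the optimal cycles do not change, and their prices depend analytically on the parameters.*

So after a bounded transient, the firm repeats a fixed promotion calendar across all products and segments. The calendar is also unaffected by small errors in $\theta$. The proof shows that no exceptional set of dimension below $d-1$ is compatible with (iii).

For one product and one segment we obtain the following.

**Corollary 1.** *Let $n=m=1$, and fix any $\alpha\in[0,1)$, $\eta^-\ge0$ and $U>0$. For $(\gamma,a,b,\eta^+)$ outside a relatively closed set of Hausdorff dimension three, $[0,U]$ splits into finitely many intervals on each of which the largest optimal price is affine in $r$. Every optimal path converges geometrically to one of finitely many cycles.*

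## 5. Nonlinear Demand

Theorem 1 is not a consequence of fading memory alone. Consider one product and one segment, with prices and reference prices in $[L,U]$. Following Popescu and Wu (2007) and Appendix B of Hu et al. (2016), let $\Pi=\max\{\Pi^+,\Pi^-\}$, where $\Pi^\pm$ are $C^2$ on $[L,U]^2$.

**Assumption 1.** *For some $R$, the function $\Pi(R,\cdot)$ has exactly two maximizers $p^+$ and $p^-$, with $L<p^+<R<p^-<U$. At $(R,p^\pm)$ we have $\Pi^\pm>\Pi^\mp$ and $\Pi_{pp}<0$. With $\chi^\pm=-\Pi_{rp}(R,p^\pm)/\Pi_{pp}(R,p^\pm)$,*

$$\Pi_r(R,p^+)>\Pi_r(R,p^-), \tag{8}$$

$$(p^--R)(\chi^+-1)+(R-p^+)(\chi^--1)>0. \tag{9}$$

Condition (8) says that a myopic firm discounts just above $R$ and surcharges just below it. The numbers $\chi^\pm$ are the slopes of its two price responses. Condition (9) says that their average exceeds one, under the frequencies that hold the reference price near $R$. In the single-product, single-segment linear model, both slopes are below $1/2$.

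**Theorem 2.** *Under Assumption 1, for every $\bar\gamma<1$ there are an interval $I$ around $R$, a number $\bar\alpha<1$ and a $C^2$ neighborhood of $(\Pi^+,\Pi^-)$ with the following property. Take any profit pair in this neighborhood, any $\gamma\in(0,\bar\gamma]$ and any $\alpha\in(\bar\alpha,1)$. Then optimal reference price paths that start in $I$ stay in $I$, and there are $C,\delta>0$ and $\xi>1$ such that:*

*(i) Any optimal paths from distinct $r,r'\in I$ charge prices at least $\delta$ apart in some period $t\le C(1+|\log|r-r'||)$.*

*(ii) Optimal paths from $I$ display at least $\xi^T/C$ distinct gain/loss sequences in the first $T$ periods.*

*(iii) At most countably many $r\in I$ admit an optimal path that converges to a cycle.*

**Example.** Let $[L,U]=[9.5,15.5]$ and

$$D(r,p)=30-p+\frac{(p-12)^2}{11}+\varphi(r-p),\qquad \varphi(x)=\frac54\max\{x,0\}-\frac{x^2}{11}.$$

Demand is positive on this range, and base demand is decreasing and convex. The reference effect $\varphi$ is increasing on $[-6,6]$. It is gain-seeking, since $\varphi(x)>-\varphi(-x)$ for $0<x\le6$.

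At $R=12$ the quadratic terms cancel, so

$$\Pi(12,p)=\max\{p(45-\tfrac94p),\ p(30-p)\}.$$

The maximizers are $p^+=10$ and $p^-=15$, each with profit $225$. Off the diagonal, $\Pi_r=p\,[\tfrac2{11}(p-r)+\tfrac54\mathbf 1_{\{r>p\}}]$. Hence (8) reads $195/22>180/22$. Also $\chi^+=119/198$ and $\chi^-=18/11$, so the left side of (9) equals $5/66$. Theorem 2 applies.

## 6. Conclusion

With piecewise linear demand, substitutable products and gain-seeking segments, optimal prices converge to cycles in almost every market. The reason is that a positive optimal path forces its own first-order conditions to contract. With curvature in demand this mechanism can fail, and optimal prices can be chaotic on an open set of markets.

Several questions remain. We do not describe the dynamics at parameters in $E$, and our compactness arguments give no bound on the number or length of the cycles. Complementary products and markets that also contain loss-averse segments are not covered.

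## Appendix A: Proofs

### Proof of Lemma 1

(a) By (4), the function $\sum_{u\ge t}\gamma^{u-t}\Pi^{\sigma_u}$ is at most the true discounted profit for every feasible plan from $r_t$. By consistency, the two are equal on the given path. So the path maximizes this smooth function.

If $p_{jt}=0$, then $g_{jt}\ge b_j>0$, which contradicts maximality. Hence $p_{jt}>0$, and the first-order conditions give the claim. The canonical pairs are letters because $r_{it}\le U_{j(i)}$.

(b) The equations defining an optimal path pass to the limit because $V$ is jointly continuous. The series for $\mu$ converges uniformly, so consistency and (5) also pass to the limit. ∎

### Proof of Lemma 2

For a positive sequence $x$ and $\rho\ge1$, define the submultiplicative norm

$$\|M\|_{x,\rho}=\sup_{j,t}\sum_{l,u}|M_{(j,t),(l,u)}|\,\rho^{|t-u|}\,\frac{x_{lu}}{x_{jt}}.$$

Let $\theta'$ range over a compact neighborhood of the given point. Let $s\in X_{\theta'}$, and let $x$ be the prices of an optimal path with calendar $s$. Then $x=\beta+Px$ with $P\ge0$. The entries of $\beta$, and hence of $x$, have a uniform positive lower bound, and $x_{jt}\le U_j$. Therefore $\|P(s,\theta')\|_{x,1}\le1-3\delta$ for a uniform $\delta>0$.

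Fix $\alpha_*\in(\max_i\alpha_i,1)$. On a small complex neighborhood of the given point, $|\gamma|$ is bounded away from one and all $A_{jt}$ are bounded away from zero. There the entries of $P$ and their derivatives in $\theta$ are $O(\alpha_*^{|t-u|})$, uniformly over all letter sequences.

Choose $\rho\in(1,1/\alpha_*)$ so close to one that $\|P(s,\theta')\|_{x,\rho}\le1-2\delta$. Then choose $B$ so small that $\|P(s,\theta)\|_{x,\rho}\le1-\delta$ for all $\theta'\in B$ and $\theta\in\hat B$. The Neumann series gives (a).

For (b), mark the objects belonging to $\tilde s$ with tildes. Then

$$p-\tilde p=G\big[\beta-\tilde\beta+(P-\tilde P)\tilde p\big].$$

The bracket is bounded everywhere, and it is $O(\alpha_*^{k/2})$ at times within $k/2$ of $t$. The decay of $G$ gives (b). ∎

### Proof of Lemma 3

(a) Holomorphy and boundedness follow from Lemma 2(a). Suppose two forks agree on $[-k,k]$. Lemma 2(b) and the geometric weights in $r$ and $\mu$ show that their terms $f_t$ differ by at most $C\lambda^k$ for $0\le t\le k/2$. The remaining terms contribute $O(|\gamma|^{k/2})$.

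(b) Work at $\theta=\theta'$. By uniqueness in Lemma 2(a), $p$ and $p'$ are the prices of optimal paths.

*Step 1: the two pasts are close.* Let $\Delta=p-p'$. It vanishes at non-free coordinates with $t<0$. On the free coordinates with $t<0$, subtracting the two systems (6) gives

$$\Delta=P^-\Delta+e.$$

Here $P^-$ is the submatrix of $P$ on these coordinates, which is the same for $s$ and $s'$. The vector $e$ collects the terms from times $u\ge0$, so $|e_{jt}|\le C\gamma^{-t}$.

Let $G^-=\sum_k(P^-)^k$, so that $0\le G^-\le G$ and $\Delta=G^-e$. The formulas for $P$ give the symmetry

$$\gamma^tA_{jt}P^-_{(j,t),(l,u)}=\gamma^uA_{lu}P^-_{(l,u),(j,t)}.$$

This symmetry passes to powers of $P^-$, and hence to $G^-$. Thus $G^-_{(j,t),(l,u)}\le C\gamma^{u-t}\lambda^{|t-u|}$, and

$$|\Delta_{jt}|\le C\sum_{u<0}\gamma^{u-t}\lambda^{|t-u|}\gamma^{-u}\le C\gamma^{|t|}\qquad(t<0).$$

It follows that, for $T\ge1$,

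$$|r_{-T}-r'_{-T}|\le C\gamma^T,\qquad|\mu_{-T}-\mu'_{-T}|\le CT\gamma^T. \tag{10}$$

*Step 2: comparison of profits.* Suppose $J(z)=\Lambda(z)+Q(z,z)$ and $J'(z)=\Lambda(z)+Q'(z,z)$, with $\Lambda$ linear and $Q,Q'$ symmetric bilinear. Expanding both sides shows that

$$J(z)-J'(z')=(Q-Q')(z,z')+\tfrac12\big(\nabla J(z)+\nabla J'(z')\big)\cdot(z-z'). \tag{11}$$

Apply this to $z=(r_{-T},(p_t)_{t\ge-T})$ and $J=\sum_{t\ge-T}\gamma^t\Pi^{\sigma_t}$, and to their primed versions. All series converge absolutely.

The resulting terms (7) vanish for $t<0$. Indeed, the signs agree there, and each coordinate has either $g_{jt}=g'_{jt}=0$ or $p_{jt}=p'_{jt}$. Multiplying by $\gamma^T$, we obtain

$$V(r_{-T})-V(r'_{-T})=\gamma^TF+\tfrac12(\mu_{-T}+\mu'_{-T})\cdot(r_{-T}-r'_{-T}).$$

For fixed prices and signs, discounted profit is affine in the initial reference prices, and by (4) it is at most $V$. Using each path's prices and signs from the other path's state gives

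$$\mu'_{-T}\cdot(r_{-T}-r'_{-T})\le V(r_{-T})-V(r'_{-T})\le\mu_{-T}\cdot(r_{-T}-r'_{-T}).$$

Hence $|F|\le\frac12\gamma^{-T}|\mu_{-T}-\mu'_{-T}|\,|r_{-T}-r'_{-T}|$. By (10), this tends to zero as $T\to\infty$.

(c) Suppose $F\equiv0$ on $\hat B$. We keep $s$ and $s'$ fixed and continue $F$ to parameters where it can be computed. The calendars need not be optimal there.

*Step 1: continuation to $\gamma=0$.* Let $\Omega$ be the set of complex $\theta$ for which $|\gamma|<1$, all $A_{jt}$ and $A'_{jt}$ are nonzero, and both matrices $P$ have spectral radius below one on $\ell^\infty$. This set is open and contains $\hat B$, and $F$ is holomorphic on it.

Starting from $\theta'$, lower $\gamma$ to zero and raise the $a_j$. This decreases the nonnegative entries of both matrices, so we stay in $\Omega$. We reach the convex set

$$\Omega_0=\Big\{\gamma=0,\ \ 2a_j>\sum_l(c_{jl}+c_{lj})\text{ for all }j,\ \ b>0,\ \ \eta^+\ge0\Big\}.$$

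At each point of $\Omega_0$ the row sums are bounded away from one, so $\Omega_0\subset\Omega$. By the identity theorem, $F=0$ on $\Omega_0$.

When $\gamma=0$, the equations at negative times involve only negative times, so $r_0=r'_0$. Applying (11) to a single period gives

$$0=F=\Pi^{\sigma_0}(r_0,p_0)-\Pi^{\sigma'_0}(r_0,p'_0). \tag{12}$$

*Step 2: removal of $c$ and $\eta^-$.* Take any $a,b>0$ and $\eta^+\ge0$. Multiply them by a large number $M$, so that the resulting point is in $\Omega_0$, and divide (12) by $M$. This is the same as replacing $(c,\eta^-)$ by $(c/M,\eta^-/M)$. Let $M\to\infty$. The matrices converge in operator norm to matrices with row sums at most $1/2$, so the solutions converge. Thus (12) holds with $c=0$ and $\eta^-=0$, for all $a,b>0$ and $\eta^+\ge0$.

*Step 3: contradiction.* With $\eta^+=0$, the right side of (12) is a sum of terms $\pm(b_j-2a_jU_j)^2/(4a_j)$ over the symmetric difference of $K_0$ and $K'_0$. Hence $K_0=K'_0$.

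After exchanging $s$ and $s'$ if necessary, some segment $i$ therefore has $\sigma_{i0}=+$ and $\sigma'_{i0}=-$. Its product $j$ is free at time $0$, by the definition of a letter. Set $\eta_i^+=\eta>0$ and all other gain coefficients to zero. Then (12) reads

$$\frac{(b_j+\eta r_{i0})^2}{4(a_j+\eta)}=\frac{b_j^2}{4a_j}.$$

Since $r_{i0}\ge0$, this forces $r_{i0}$ to equal the myopic threshold of Hu et al. (2016):

$$r_{i0}=\frac{b_j}{a_j+\sqrt{a_j(a_j+\eta)}}\qquad\text{for every }\eta>0. \tag{13}$$

If $\sigma_{it}=+$ for all $t<0$, then all past prices of product $j$ equal $b_j/(2a_j+\eta)$. So does $r_{i0}$, contradicting (13).

Otherwise, let $t<0$ be the last period with $\sigma_{it}=-$. The price in that period is $U_j$ or $b_j/(2a_j)$, so $r_{i,t+1}$ has a positive lower bound independent of $\eta$. For $t<u<0$ and $\eta\ge a_j$,

$$p_{ju}=\frac{b_j+\eta r_{iu}}{2(a_j+\eta)}\ge\frac{r_{iu}}4,$$

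so $r_{i,u+1}\ge r_{iu}/4$. Hence $r_{i0}$ stays away from zero as $\eta\to\infty$, again contradicting (13). ∎

### Proof of Proposition 1

We use three published facts.

* **Sublevel sets** (see Carbery et al. 1999). If a smooth real function satisfies $|\phi^{(k)}|\ge c_0>0$ on an interval, with $k\ge1$, then $\{|\phi|\le\epsilon\}$ has length at most $C_k(\epsilon/c_0)^{1/k}$.
* **Tubes** (Wongkew 1993). Consider the zeros, in a fixed ball of $\mathbb R^d$, of a nonzero real polynomial of degree at most $D$. If $D\delta\le1$, their $\delta$-neighborhood has volume at most $CD\delta$.
* **Entropy** (Walters 1982, Chapters 4, 7 and 8). Let $X$ be a nonempty compact shift-invariant subset of $\mathcal A^{\mathbb Z}$, with set $\mathcal L_k$ of words of length $k$. Put $h=\inf_kk^{-1}\log|\mathcal L_k|$. Then $X$ carries a stationary process of entropy rate $h$. A block of $k$ letters of this process has Shannon entropy at least $kh$, and conditional entropy exactly $kh$ given all earlier letters.

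The set $E$ is closed by Lemma 1(b). Countably many balls $B$ from Lemma 2 cover $\Theta$, so it suffices to bound the dimension of $E\cap B$. Let $2B$ be the concentric real ball with twice the radius.

*Step 1: near-indifference is confined to a thin set.* The forks at parameters in $B$ form a compact set. By Lemma 3(a) and Cauchy's estimates, each derivative of $F$ near $2B$ is jointly continuous in the fork and the point. By Lemma 3(c), for every fork and every point of $2B$, some derivative of $F$ of order at least zero, in some real direction, is nonzero.

We can therefore cover the compact set of pairs (fork, point) by finitely many products of a set of forks and a ball, on each of which one fixed directional derivative is bounded away from zero. The sublevel estimate and Fubini's theorem give $\nu>0$ such that, for all forks and all $\epsilon>0$,

$$\operatorname{vol}\{\theta\in2B:|F(\theta)|\le\epsilon\}\le C\epsilon^\nu. \tag{14}$$

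Let $\epsilon$ be small. Since $F$ is bounded on $\hat B$, a Taylor polynomial $\psi$ of degree $O(\log(1/\epsilon))$ approximates it within $\epsilon$ on $2B$. Suppose $y$ is within $\epsilon^\nu$ of a point $\theta\in B$ with $|F(\theta)|\le\epsilon$, so that $|\psi(\theta)|\le2\epsilon$. There are two cases.

* If $|\psi(y)|\le2\epsilon$, then $|F(y)|\le3\epsilon$.
* Otherwise, the segment from $\theta$ to $y$ contains a zero of the nonzero polynomial $\psi^2-4\epsilon^2$.

By (14) and the tube estimate, the set of such $y$ has volume at most $C\epsilon^\nu\log(1/\epsilon)$. Take $\epsilon$ to be the bound $C\lambda^k$ of Lemma 3(a), and put $\kappa=\lambda^\nu$. For large $k$, uniformly over forks,

$$\text{the }\kappa^k\text{-neighborhood of }\{\theta\in B:|F(\theta)|\le C\lambda^k\}\text{ has volume }O(k\kappa^k). \tag{15}$$

*Step 2: grouping by entropy.* Let $h(\theta)$ and $\mathcal L_k(\theta)$ be the entropy and the word sets of $X_\theta$. Fix $\varepsilon>0$ and an integer $\ell\ge0$, and let

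$$E_\ell=\{\theta\in E\cap B:\ \ell\varepsilon\le h(\theta)<(\ell+1)\varepsilon\}.$$

Given $\theta_0\in E_\ell$, choose $k_0$ with $|\mathcal L_{k_0}(\theta_0)|\le e^{(\ell+1)\varepsilon k_0}$. By the closed graph property, $\mathcal L_{k_0}(\theta)\subseteq\mathcal L_{k_0}(\theta_0)$ for all $\theta$ in a neighborhood $O$ of $\theta_0$. Cutting words into blocks of length $k_0$ gives

$$\Big|\bigcup_{\theta\in O}\mathcal L_k(\theta)\Big|\le Ce^{(\ell+1)\varepsilon k}. \tag{16}$$

Countably many sets of the form $E'=E_\ell\cap O$ cover $E\cap B$. Fix one of them.

*Step 3: each parameter realizes many patterns.* Say that $\theta$ *realizes* the triple

$$\big(s_{[-k,0)},\ s_{[0,2k)},\ s'_{[0,2k)}\big)$$

if $s,s'\in X_\theta$ agree at all negative times. Call the triple *useful* if $s$ and $s'$ differ somewhere in $[0,k)$. By (16), the parameters in $O$ together realize at most $Ce^{5(\ell+1)\varepsilon k}$ triples. At most $Ce^{4(\ell+1)\varepsilon k}$ of these are not useful.

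Let $\theta\in E'$. Draw a past from a stationary process on $X_\theta$ of entropy rate $h(\theta)$, and then draw two conditionally independent futures. The resulting triple has entropy at least $(k+2k+2k)h(\theta)$. So $\theta$ realizes at least $e^{5\ell\varepsilon k}$ triples.

If $\ell\ge5$, then $5\ell>4(\ell+1)$. For large $k$, every $\theta\in E'$ then realizes at least $M_k=\frac12e^{5\ell\varepsilon k}$ useful triples. If $\ell\le4$, every $\theta\in E'$ realizes at least $M_k=1$ useful triple, because it has a fork. In both cases, the total number of triples is at most $Ce^{25\varepsilon k}M_k$.

*Step 4: double counting.* For a useful triple $\omega$, let $Z_\omega$ be the set of $\theta\in E'$ that realize it. Shift each realizing pair so that its first disagreement is at time $0$. This produces forks that all agree on $[-k,k]$. If $F$ belongs to one of them, Lemma 3(a) and (b) give $|F|\le C\lambda^k$ throughout $Z_\omega$. By (15), the $\kappa^k$-neighborhood of $Z_\omega$ has volume $O(k\kappa^k)$.

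Each point of the $\kappa^k$-neighborhood of $E'$ lies in at least $M_k$ of these neighborhoods. Its volume is therefore $O(ke^{25\varepsilon k}\kappa^k)$. Hence $E'$ can be covered by $O(ke^{25\varepsilon k}\kappa^{-(d-1)k})$ balls of radius $2\kappa^k$, and

$$\dim_H E'\le d-1+\frac{25\varepsilon}{\log(1/\kappa)}.$$

The same bound holds for the countable union $E\cap B$. Since $\kappa$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Theorem 1

Fix $\theta\notin E$. We claim that there are an integer $N$, a neighborhood $O$ of $\theta$ and a map $\Phi:\mathcal A^N\to\mathcal A$ such that every calendar at every parameter in $O$ obeys

$$s_{t+N}=\Phi(s_t,\dots,s_{t+N-1}). \tag{17}$$

If not, then for each $N$ there are two calendars, at parameters within $1/N$ of $\theta$, that contain the same block of length $N$ followed by different letters. Shift those letters to time $0$ and pass to a convergent subsequence. Lemma 1(b) produces a fork at $\theta$, a contradiction.

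By (17), there are at most $\tau=|\mathcal A|^N$ one-sided calendars, and each is periodic from period $\tau$ on. The two-sided solutions of (17) are periodic and finite in number. By uniqueness in Lemma 2(a), a two-sided optimal path is determined by its calendar and inherits its period. So every two-sided optimal path is a cycle, and there are finitely many.

(i) Let $s$ be a one-sided calendar at $\theta$. For a path starting at $r$, condition (5) reads

$$p=\beta+Hr+Pp, \tag{18}$$

where $P$ is restricted to nonnegative times. Here $(Hr)_{jt}=\sum_{i\in I_j}\eta_{it}\alpha_i^tr_i/(2A_{jt})$ at free coordinates, and $(Hr)_{jt}=0$ elsewhere.

Some optimal path solves (18), and $Hr\ge0$. The proof of Lemma 2(a) therefore applies and gives $0\le G_{(j,t),(l,u)}\le C\lambda^{|t-u|}$. Define $p^s(r)=G(\beta+Hr)$, which is affine and nondecreasing in $r$. Let $V_s(r)$ be the value of $\sum_t\gamma^t\Pi^{\sigma_t}$ along this plan, a quadratic function of $r$.

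If $p^s(r)$ is feasible, (4) shows that its true profit lies between $V_s(r)$ and $V(r)$. Conversely, an optimal path from $r$ with calendar $s$ equals $p^s(r)$ and earns $V_s(r)$. This proves (i).

(ii) From period $\tau$ on, a one-sided calendar agrees with a periodic sequence $\bar s$. Shifting by multiples of the period and applying Lemma 1(b) gives $\bar s\in X_\theta$. Let $(\bar r,\bar p)$ be its cycle. From period $\tau$ on, $p$ and $\bar p$ solve the same system (18), with initial states $r_\tau$ and $\bar r_\tau$. Their difference is $GH(r_\tau-\bar r_\tau)$, which decays geometrically. By (1), so does $r_t-\bar r_t$. The constants are uniform because there are finitely many calendars.

(iii) Since (17) has finitely many two-sided solutions, the closed graph property gives $X_{\theta'}\subseteq X_\theta$ for $\theta'$ near $\theta$.

For the reverse inclusion, take $\bar s\in X_\theta$ with cycle $(\bar r,\bar p)$. Let $s$ be any calendar of any optimal path from $\bar r_0$ at $\theta$. Prepend the past of the cycle, with its canonical letters. By Lemma 1(a), the result is a two-sided calendar. It has the same past as the canonical calendar of the cycle, so the two coincide because there is no fork. Thus there is only one calendar from $\bar r_0$, namely $(\bar s_t)_{t\ge0}$.

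By Lemma 1(b), for $\theta'$ near $\theta$, every calendar from $\bar r_0$ begins with $\bar s_0,\dots,\bar s_{N-1}$. By (17), it equals $(\bar s_t)_{t\ge0}$. Taking limits of shifts gives $\bar s\in X_{\theta'}$. Hence $X_{\theta'}=X_\theta$ near $\theta$, and Lemma 2(a) gives analyticity.

It remains to show that $\dim_H E\ge d-1$. If $b_j>2U_j(a_j+\sum_{i\in I_j}\eta_i^+)$ for all $j$, then $g_{jt}>0$ always, so every optimal price is capped. If instead all $a_j$ are large relative to the other parameters, then $g_{jt}<0$ at the cap, so by Lemma 1(a) no optimal price is capped.

Choose a small ball in the first region and a translate of it in the second. Since $\Theta$ is convex and the cycle calendars are locally constant off $E$, every segment from a point of the first ball to its translate meets $E$. The projection of $E$ along these segments thus contains a $(d-1)$-dimensional ball. Proposition 1 gives the matching upper bound. ∎

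### Proof of Corollary 1

Each plan in Theorem 1(i) is feasible on an interval of values of $r$. Two quadratics either coincide or agree at no more than two points. So the set of maximizing plans is constant on each of finitely many intervals, some of which may be single points. On each interval, the largest optimal price is a maximum of finitely many affine functions. The remaining claims are Theorem 1 with $d=4$. ∎

### Proof of Theorem 2

Write $\epsilon=1-\alpha$. All choices below rest on strict inequalities over compact sets and on bounds for derivatives of order at most two. They therefore hold uniformly for $\gamma\le\bar\gamma$ and for small $C^2$ perturbations of $\Pi^\pm$.

*Step 1: regularity of $V$.* For fixed prices, $r_t$ is affine in $r_0$ with slope $\alpha^t$. Moreover, $\Pi$ is a maximum of two $C^2$ functions. Summing over $t$ and maximizing over plans gives a constant $M$, independent of $\alpha$, such that $V$ is $M$-Lipschitz and $V(r)+Mr^2/2$ is convex.

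*Step 2: an invariant interval.* By (9), there are $\zeta\in\mathbb R$ and $c_0>0$ with

$$\chi^\pm-1+\zeta(p^\pm-R)>3c_0$$

for both signs. Choose small closed intervals $W^\pm\subset(L,U)$ around $p^\pm$, and an interval $I=[R-\iota,R+\iota]$ strictly between them. We require that on each rectangle $I\times W^\pm$ we have $\Pi^\pm>\Pi^\mp$ and $\Pi_{pp}<0$, and that

$$S_1/S_2-1+\zeta(p-r)>2c_0 \tag{19}$$

whenever $(r,p)$ is in the rectangle and $S_1,S_2$ lie in the ranges of $\Pi_{rp}$ and $-\Pi_{pp}$ over it.

Shrink $\iota$ so that, for $r\in I$, all maximizers of $\Pi(r,\cdot)$ lie in the interiors of $W^\pm$. By (8) and the envelope theorem, we may also assume that they lie in $W^+$ when $r>R$ and in $W^-$ when $r<R$.

The continuation value $\gamma V(\alpha r+\epsilon p)$ varies by at most $\epsilon M(U-L)$ as $p$ varies. So for small $\epsilon$, every optimal price at $r\in I$ lies in the interior of $W^+$ or $W^-$. It lies in $W^+$ if $r\ge R+\iota/2$, and in $W^-$ if $r\le R-\iota/2$. If also $\epsilon(U-L)\le\iota/2$, optimal paths cannot leave $I$.

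*Step 3: expansion.* Let $r<r'$ in $I$ have optimal prices $p,p'$ in the same interval $W^\pm$. Let $y,y'$ be the next reference prices.

We first show that $y'\ge y$. The mixed derivative of $(r,y)\mapsto\Pi(r,(y-\alpha r)/\epsilon)$ is $(\epsilon\Pi_{rp}-\alpha\Pi_{pp})/\epsilon^2$. For small $\epsilon$, this is positive whenever the reference price is in $I$ and the price is in $W^\pm$. If $y'<y$, every price arising on $[r,r']\times[y',y]$ lies between $p'$ and $p$. Exchanging $y$ and $y'$ would then strictly increase the sum of the two Bellman objectives, which is impossible.

By Step 1, the left derivative of $V$ never exceeds its right derivative. Since $p$ is an interior maximizer, $V$ is differentiable at $y$, and

$$\Pi_p(r,p)+\gamma\epsilon V'(y)=0.$$

The same holds at $(r',p',y')$. Let $S_1,S_2$ be the averages of $\Pi_{rp}$ and $-\Pi_{pp}$ along the segment from $(r,p)$ to $(r',p')$. Subtracting the two first-order conditions and using Step 1 gives

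$$(\alpha S_2+\epsilon S_1)(r'-r)=S_2(y'-y)-\gamma\epsilon^2\big(V'(y')-V'(y)\big)\le(S_2+\epsilon^2M)(y'-y).$$

Since $y-r=\epsilon(p-r)$, inequality (19) now yields, for small $\epsilon$,

$$\log\frac{y'-y}{r'-r}+\zeta(y-r)\ge2c_0\epsilon-O(\epsilon^2)\ge c_0\epsilon. \tag{20}$$

*Step 4: conclusion.* Suppose optimal paths from distinct $r_0,r'_0\in I$ have the same gain/loss sequence for $T$ periods. Sum (20) over these periods. The terms involving $\zeta$ telescope to a bounded quantity, and both paths remain in $I$. With $\xi=e^{c_0\epsilon}$, we obtain

$$|r_0-r'_0|\le C\xi^{-T}. \tag{21}$$

This proves (i), with $\delta$ the distance between $W^+$ and $W^-$. Covering $I$ by sets of diameter at most $C\xi^{-T}$ takes at least $|I|\xi^T/C$ sets, which proves (ii).

Finally, a path that converges to a cycle has an eventually periodic gain/loss sequence, because $W^+$ and $W^-$ are separated. There are countably many such sequences. By (21), each arises from at most one initial reference price. This proves (iii). ∎
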